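# Worst-Case Dwell Times for Recurrent Neural Network Controllers Learned in the Loop by Sequential Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected policy gradient method of Gu et al. certifies each recurrent neural network (RNN) controller it produces with a decay rate $\rho$. We ask how often the controller may be replaced by the next iterate while the plant keeps running. We consider noise-free linear plants, $n$ closed-loop states, bounded but otherwise arbitrary gradient steps, and at least $N$ samples between updates. For $n\ge4$ we find an explicit constant $\kappa_{n,N}\in[2-2^{2-n},\,2-2^{1-n}]$ that determines the answer. If $\kappa_{n,N}\rho^{2N}<1$, every trajectory decays exponentially. If $\kappa_{n,N}\rho^{2N}>1$, some sequence of steps makes a loop with two ReLU neurons diverge. For linear controllers, the factor $\kappa_{n,N}$ in the sufficient condition can be replaced by $1+n/N$. As a result, for fixed $n\ge 4$ and $\rho\to1$, the worst-case dwell time has order $(1-\rho)^{-1}$ for ReLU controllers and $(1-\rho)^{-1/2}$ for linear ones.

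## 1 Introduction

Neural network controllers are increasingly trained under hard stability constraints, with the aim of learning on the physical system. Gu et al. (2022) give such a method for RNN control of partially observed plants. After each gradient step, they project onto a linear matrix inequality (LMI) obtained by linearizing the Lyapunov condition at the previous certificate.

Their guarantee covers each controller held fixed, which suffices for episodic training. However, a plant such as a power network cannot be restarted. Learning then produces a switched system, and switching among stabilizing controllers can cause instability.

The linearization was introduced to make the projection convex, but it also ties each certificate to its predecessor. Does this tie protect the running plant, and by exactly how much?

**Paper contributions.** We answer this question for noise-free linear plants, in the worst case over bounded sequences of gradient steps.

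- One update can increase the Lyapunov matrix by an arbitrarily large factor. Nevertheless, it at most doubles the Lyapunov function along the trajectory.
- For $n\ge4$ states and every dwell time, we determine the exact threshold on $\rho$, leaving open only the case of equality. The diverging examples are runs of the unmodified algorithm, including its Frobenius-norm projection.
- For linear controllers we prove a matrix inequality that bounds the cost of an update by $1+n/N$, and we determine the critical dwell time up to absolute constants. Two ReLU neurons therefore change how the safe update period scales with $\rho$.

We also extend the doubling bound to uncertain plants, under one additional convex constraint on the multiplier.

**Paper outline.** Section 2 reviews earlier work. Section 3 contains the results for linear plants, and Section 4 treats uncertainty. Section 5 evaluates the bounds. Proofs are in Appendix A.

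**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For $Q\succ0$, let $|x|_Q^2=x^\top Q^{-1}x$. The coordinate vectors are $e_l$, and $0^0=1$.

## 2 Related Work

**Certified Neural Network Controllers.** The inequality behind the linearization is standard (de Oliveira, Bernussou, and Geromel 1999; Tobenkin, Manchester, and Megretski 2017). Junnarkar et al. (2022) and Junnarkar, Arcak, and Seiler (2024) extend the projection approach to implicit networks and dissipativity, again certifying one controller at a time. Anderson et al. (2007) and Knight and Anderson (2011) adapt RNN weights within certified boxes.

**Stability Under Controller Updates.** Average dwell-time analysis (Hespanha and Morse 1999) and sequential strong stability (Cohen et al. 2018; Cohen, Koren, and Mansour 2019) assume that consecutive Lyapunov matrices satisfy $P^i\preceq\mu P^{i-1}$. The LMI studied here gives only the opposite comparison $P^i\succeq P^{i-1}/2$, so these results yield no dwell time from it.

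Other approaches design the switching mechanism. Hespanha and Morse (2002) choose special controller realizations. Nakamura, Ito, and Ishii (2026) impose a dwell time derived from an overshoot bound on a pool of controllers. Closest in purpose are Saccani, Furieri, and Ferrari-Trecate (2026), who update neural controllers online in an internal model architecture. They test the plant state before each update and reinitialize the neural operator. Our conditions need no state test, reset or bound on the conditioning of the certificates, and they come with matching lower bounds.

## 3 Partially Observed Linear Systems

### 3.1 Problem Formulation

The plant is $x(k+1)=A_Gx(k)+B_Gu(k)$, $y(k)=C_Gx(k)$. The controller is the loop-transformed RNN of Gu et al., with hidden state $\xi$. With $\zeta=(x,\xi)\in\mathbb R^n$, the closed loop is

$$\zeta(k+1)=\mathcal A\zeta(k)+\mathcal Bz(k),\qquad v(k)=\mathcal C\zeta(k),\qquad z(k)=\tilde\phi(v(k)),$$

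$$\mathcal A=\begin{bmatrix}A_G+B_G\tilde D_{K2}C_G&B_G\tilde C_{K1}\\ \tilde B_{K2}C_G&\tilde A_K\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B_GD_{K1}\\B_{K1}\end{bmatrix}\Sigma,\quad
\mathcal C=\begin{bmatrix}D_{K3}C_G&C_{K2}\end{bmatrix}.$$

The parameter $\tilde\theta$ collects the matrices with subscript $K$. The diagonal matrix $\Sigma\succ0$ holds the half-widths of the activation sectors. The transformed activation satisfies $|\tilde\phi_j(v_j)|\le|v_j|$. For ReLU, $\tilde\phi_j(v_j)=|v_j|$.

Fix $0<\rho\le1$. Let $H=\operatorname{diag}(Q,Q_2)\succ0$, where $Q$ is the inverse Lyapunov matrix and the diagonal matrix $Q_2$ is the inverse sector multiplier. After a congruence, the LMI of Gu et al. (Theorem 3.1), linearized at $\bar H$, is

$$\mathcal L(H,\tilde\theta):=\begin{bmatrix}2\bar H^{-1}-\bar H^{-1}H\bar H^{-1}&F^\top\\F&H\end{bmatrix}\succeq0,\qquad
F=F(\tilde\theta):=\begin{bmatrix}\mathcal A/\rho&\mathcal B\\\mathcal C/\rho&0\end{bmatrix}.\tag{1}$$

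Let $\mathcal K(\bar H)$ be the convex set of its solutions $(H,\tilde\theta)$.

**Definition 3.1.** A *run* starts from a pair $(H^0,\tilde\theta^0)\in\mathcal K(H^0)$. For $i\ge0$, the pair $(H^{i+1},\tilde\theta^{i+1})$ is the point of $\mathcal K(H^i)$ nearest to $(H^i,\tilde\theta^i+d^i)$ in the Frobenius norm. The run has *bounded steps* if $\|d^i\|_F\le s$ for some $s<\infty$ and all $i$.

This is Algorithm 1 of Gu et al., where $d^i$ is the learning rate times the estimated gradient. The starting condition holds after their first projection, and gradient clipping gives bounded steps. Since the reward is unknown and the gradients are estimates, we assume nothing else about $d^i$.

Given times $0=k_0<k_1<\cdots$, the controller $\tilde\theta^i$ acts during $k_{i-1}\le k<k_i$. No state is reset. The schedule has *dwell time* $N$ if $k_i-k_{i-1}\ge N$ for all $i$. Put $m(k)=\min\{i:k_i\ge k\}\le\lceil k/N\rceil$.

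**Problem 1.** For which $n$, $N$ and $\rho$ does $\zeta(k)\to0$ for all plants, initial states, runs with bounded steps, and schedules with dwell time $N$?

### 3.2 Coupling Between Consecutive Certificates

**Definition 3.2.** A *link* is a triple $(\bar Q,Q,A)$ with $\bar Q,Q\succ0$ and

$$A^\top Q^{-1}A\preceq S(\bar Q,Q):=2\bar Q^{-1}-\bar Q^{-1}Q\bar Q^{-1}.$$

Diagonalizing $\bar Q$ and $Q$ simultaneously shows that

$$S(\bar Q,Q)\preceq Q^{-1},\qquad S(\bar Q,Q)\preceq2\bar Q^{-1}.\tag{2}$$

Gu et al. use the first inequality to certify a fixed controller. The second controls the effect of an update.

**Lemma 3.1.** Let $(\bar Q,Q,A_1),\dots,(\bar Q,Q,A_\ell)$ be links, and let $t=(t_l)$ be the eigenvalues of $\bar Q^{-1}Q$. Then $Q\preceq2\bar Q$, each $(Q,Q,A_j)$ is a link, and

$$|A_\ell\cdots A_1x|_Q^2\le g_\ell(t)|x|_{\bar Q}^2,\qquad g_\ell(t):=(2-\min_lt_l)\max_l\big(t_l(2-t_l)\big)^{\ell-1}\le2.$$

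**Lemma 3.2.** Along any trajectory of a run, $\zeta(k+1)=\rho A_k\zeta(k)$, where $(Q^{i-1},Q^i,A_k)$ is a link for $k_{i-1}\le k<k_i$. If the steps are bounded by $s$, then $\|Q^i\|\le\|Q^0\|+is$ and $\|A_k\|\le C(1+k)^2$ for a constant $C$.

Together, the lemmas give

$$|\zeta(k)|^2_{Q^{m(k)}}\le2^{m(k)}\rho^{2k}|\zeta(0)|_{Q^0}^2.\tag{3}$$

Thus $2\rho^{2N}<1$ implies exponential decay when the steps are bounded. Since $Q^i\preceq2^iQ^0$, the condition $4\rho^{2N}<1$ suffices with no assumption on the steps.

### 3.3 Exact Threshold for RNN Controllers

Define

$$\kappa_{n,N}=\max_{1\le b\le2}\Big(2-\frac{2^{2-n}}b\Big)\big(b(2-b)\big)^{N-1}.\tag{4}$$

Then $2-2^{2-n}\le\kappa_{n,N}\le\kappa_{n,1}=2-2^{1-n}$.

**Theorem 3.1 (Exact Threshold).** Let $n\ge4$ and $N\ge1$.

(a) For any sector-bounded activation, every run with steps bounded by $s$ and every schedule with dwell time $N$ satisfy

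$$\|\zeta(k)\|^2\le C(1+k)^C\,\kappa_{n,N}^{m(k)}\,\rho^{2k}\,\|\zeta(0)\|^2.$$

The constant $C$ depends only on the plant, the architecture, the initial iterate, $\rho$, $N$ and $s$. In particular, $\kappa_{n,N}\rho^{2N}<1$ implies exponential decay.

(b) Suppose $\kappa_{n,N}\rho^{2N}>1$. Take the scalar plant $x(k+1)=u(k)$, $y(k)=x(k)$, and an RNN with $n-1$ hidden states and two ReLU neurons. There is a run with bounded steps and periodic $\tilde\theta^i$ such that, for $k_i=iN$, $x(0)=1$ and $\xi(0)=0$, the plant state is unbounded.

Formula (4) describes the worst update. The matrix $Q$ shrinks by a factor $a$ in the direction holding the state, which gains $2-a$. The state moves to a second direction, where $Q$ grows by a factor $b$. It waits there and is multiplied by $b(2-b)$ per sample, as measured by the Lyapunov function. In the other $n-2$ directions $Q$ doubles, and keeping $\det Q$ constant requires $ab\,2^{n-2}=1$.

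### 3.4 Linear Controllers

Call a run *linear* if $\mathcal B=0$ at every iterate, as happens when there are no neurons. A fixed linear map cannot both move the state and then hold it without loss. The next theorem quantifies this.

**Theorem 3.2 (Powers of a Link).** Every link $(\bar Q,Q,A)$ of size $n$ satisfies

$$|A^Nx|_Q^2\le\Big(1+\frac nN\Big)|x|_{\bar Q}^2\qquad\text{for all }x\text{ and }N\ge1.\tag{5}$$

Consequently, trajectories of linear runs with bounded steps and dwell time $N$ decay exponentially if $(1+n/N)\rho^{2N}<1$.

**Theorem 3.3 (Linear Divergence).** Let $n\ge2$ and suppose $\big(1+\frac n{8N+6n}\big)\rho^{2N+2}>1$. For the scalar plant of Theorem 3.1(b) and $n-1$ hidden states, some periodic linear run with bounded steps and some schedule with dwell time $N$ make $x(k)$ unbounded from $x(0)=1$, $\xi(0)=0$.

Let $N^*_{\rm ReLU}$ and $N^*_{\rm lin}$ be the least $N\ge1$ for which Problem 1 has a positive answer over ReLU runs and linear runs, respectively.

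**Corollary 3.1.** Let $n\ge4$, $0<\rho<1$ and $\tau=1/(2\ln(1/\rho))$. Then

$$\tau\ln(2-2^{2-n})\le N^*_{\rm ReLU}\le\tau\ln(2-2^{1-n})+1,$$

$$\tfrac1{30}\min\{\tau,\sqrt{n\tau}\}\le N^*_{\rm lin}\le\min\{\tau,\sqrt{n\tau}\}+1.$$

**Remark 3.1.** The lower bounds choose the initial iterate and the steps adversarially. We do not claim that a particular reward generates these steps. No step bound chosen independently of the plant and initialization improves the threshold of Theorem 3.1. For $\rho=1$, divergence occurs even on the fixed scalar plant with arbitrarily small steps and arbitrarily long dwell times. Both facts are proved in Appendix A.7.

## 4 Partially Observed Nonlinear Systems with Uncertainty

Gu et al. also treat plants with a perturbation described by $\rho$-hard integral quadratic constraints (Lessard, Recht, and Packard 2016). The state $\zeta$ then includes that of a filter. For all $M$ in a convex set $\mathcal M$ and all $k$, the filter output $r$ satisfies

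$$J_k(M):=\sum_{j<k}\rho^{2(k-1-j)}r(j)^\top Mr(j)\ge0.$$

Each projection also selects $M^i\in\mathcal M$. By a Schur complement and the sector bound, their robust LMI (Theorem 4.1) gives

$$|\zeta(k+1)|_{Q^i}^2+r(k)^\top M^ir(k)\le\rho^2\zeta(k)^\top S(Q^{i-1},Q^i)\zeta(k),\qquad k_{i-1}\le k<k_i.\tag{6}$$

**Theorem 4.1.** Suppose $(H^0,\tilde\theta^0,M^0)$ satisfies the robust LMI linearized at $H^0$. Add the convex constraint $2M^{i-1}-M^i\in\mathcal M$ to the $i$-th projection. Then each projection problem is feasible, and every run satisfies (3). With bounded steps and dwell time $N$, the condition $2\rho^{2N}<1$ implies exponential decay.

Linear plants are a special case. By Theorem 3.1(b), no constant smaller than $2$ works in all dimensions.

## 5 Numerical Illustration

The smallest instance of Appendix A.6 has $n=2$ and $N=1$. The projection alternates between $Q=\operatorname{diag}(1,3/2)$ and $Q=\operatorname{diag}(3/2,1)$. The corresponding closed-loop matrices are

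$$\rho\begin{bmatrix}0&1/\sqrt2\\2/\sqrt3&0\end{bmatrix}$$

and its transpose. Both are certified with rate $\rho$, yet the loop diverges for $\rho>\sqrt3/2$.

For $n=20$, the bounds of Section 3 give the following values.

| $\rho$ | $N^*_{\rm ReLU}$ | upper bound on $N^*_{\rm lin}$ |
|---|---|---|
| 0.98 | 18 | 18 |
| 0.999 | 347 | 100 |
| 0.9999 | 3466 | 317 |

Four of the tasks of Gu et al. use $\rho=0.98$. At that rate, 18 samples between updates suffice for every sector-bounded activation. For ReLU, this number is optimal whenever $n\ge9$.

## 6 Conclusion

Sequential convexification protects a running linear plant if updates are sufficiently far apart. For bounded steps and $n\ge4$, we found the exact worst-case threshold and showed that ReLU and linear controllers obey different scaling laws. The case $\kappa_{n,N}\rho^{2N}=1$, the exact threshold for $\tanh$, and the effect of persistent exploration noise remain open.

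# Supplementary Material

## A Proofs

### A.1 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Change coordinates so that $\bar Q=I$ and $Q=\operatorname{diag}(t)$. Then $S=\operatorname{diag}(2-t_l)\succeq0$, so $t_l\le2$. Moreover,

$$S\preceq(2-\min_l t_l)\bar Q^{-1},\qquad S\preceq\max_lt_l(2-t_l)\,Q^{-1}\preceq Q^{-1}=S(Q,Q).$$

Apply the first bound to $A_1$ and the second to the other factors. ∎

*Lemma 3.2.* Write $z(k)=\Delta_kv(k)$ with $\Delta_k$ diagonal and $\|\Delta_k\|\le1$. Set $A_k=(\mathcal A+\mathcal B\Delta_k\mathcal C)/\rho$. By (1), (2) and a Schur complement,

$$F^\top H^{-1}F\preceq\operatorname{diag}\big(S(\bar Q,Q),Q_2^{-1}\big).$$

For arbitrary $x\in\mathbb R^n$, evaluate this at $(x,\Delta_kw)$ with $w=\mathcal Cx/\rho$. We obtain $|A_kx|_Q^2+|w|_{Q_2}^2\le x^\top Sx+|\Delta_kw|_{Q_2}^2$. Since $Q_2$ is diagonal, $(\bar Q,Q,A_k)$ is a link.

By (2) applied to $H$, we have $(H^i,\tilde\theta^i)\in\mathcal K(H^i)$. Projection onto a convex set is nonexpansive, so consecutive iterates are at distance at most $s$. Hence $Q^i,\mathcal A,\mathcal B,\mathcal C$ grow at most linearly in $i\le k+1$, which gives both bounds. ∎

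### A.2 Proof of Theorem 3.1(a)

Write $\kappa=\kappa_{n,N}\ge7/4$. Let $b_*$ attain the maximum in (4), and put

$$a_*=2^{2-n}/b_*,\qquad\beta=a_*/(2-a_*)\le1/(2^{n-1}-1).$$

Since $n\ge4$, we have $n\beta\le4/7$ and $(n-1)\beta\le3/7$.

**Lemma A.1.** For $1\le j\le n$ and $t\in(0,2]^j$, we have $g_N(t)\big(2^{n-j}\prod_lt_l\big)^\beta\le\kappa$.

*Proof.* On $(0,2]$, the function $(2-a)a^\beta$ is maximal at $2\beta/(1+\beta)=a_*$.

The function $(b(2-b))^{N-1}b^\beta$ is maximal at $b_*$. For $N=1$ this is clear, since $b_*=2$. For $N\ge2$, the objective in (4) is increasing at $1$ and vanishes at $2$, so $b_*$ is interior. Its stationarity condition is

$$\beta/b_*+(N-1)\big(1/b_*-1/(2-b_*)\big)=0.$$

This is also the stationarity condition of the log-concave function in question.

Suppose the minimum and maximum in $g_N$ are attained at different indices. Bound all other entries by $2$. The left side is then at most $(2-a_*)(b_*(2-b_*))^{N-1}(a_*b_*2^{n-2})^\beta=\kappa$.

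Otherwise both are attained at one entry $a$, and the left side is at most $(2-a)^Na^{N-1}(2^{n-1}a)^\beta$. For $N=1$, its maximum is $\kappa$, attained at $a_*=2^{1-n}$. For $N\ge2$, it is at most $(2-a)^2a(2^{n-1}a)^\beta$. This is at most $\frac{32}{27}2^{3/7}$ for $a\le1$ and at most $2^{4/7}$ for $a\ge1$. Both numbers are below $7/4$. ∎

Lemma A.1 controls $|x|_Q^2(\det Q)^\beta$. This says little about $\|x\|$ when $Q$ is ill-conditioned, so we use one such function for each eigenvalue of $Q$.

For $Q\succ0$, let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and fix orthonormal eigenvectors $f_l$. Define

$$h_Q(\lambda)=\prod_{l=1}^n\max(\lambda_l,\lambda)^\beta,\qquad\nu_j(x,Q)^2=\sum_{l\le j}\frac{(f_l^\top x)^2}{\lambda_l},\qquad W_j(x,Q)=h_Q(\lambda_j)^{1/2}\nu_j(x,Q).$$

The function $h_Q$ is nondecreasing, and $h_Q(\lambda)/\lambda$ is nonincreasing because $n\beta<1$. The seminorm $\nu_j$ is bounded by both $|x|_Q$ and $\|x\|/\sqrt{\lambda_j}$.

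A *block* is a product $\Phi=A_\ell\cdots A_1$ of links with common $\bar Q,Q$, of one of two kinds. An *update block* has $\ell=N$, and we set $\gamma=\kappa$. An *idle block* has $\ell=1$ and $Q=\bar Q$, and we set $\gamma=1$.

**Lemma A.2.** Suppose the factors of a block have norm at most $L\ge1$, and let $0<\delta\le1/4$. Then

$$W_j(\Phi x,Q)\le\sqrt\gamma\,\big(1+10NL^N\sqrt\delta\big)W_j(x,\bar Q)+\frac{2L^N}{\sqrt\delta}\sum_{l>j}W_l(x,\bar Q).$$

*Proof.* Bars denote quantities belonging to $\bar Q$, and $\bar W_l=W_l(x,\bar Q)$. From $Q\preceq2\bar Q$ we get $\lambda_l\le2\bar\lambda_l$ and $h\le2\bar h$.

Let $J$ be the largest index with $\bar\lambda_J>\delta\lambda_j$. Then $J\ge j$. Let $U=[\bar f_1\cdots\bar f_J]$, and let $U_\perp$ hold the remaining eigenvectors. Split $x=x'+x''$ with $x'=UU^\top x$, and put $\nu=|x'|_{\bar Q}=\nu_J(x,\bar Q)$.

For $l>J$ we have $\bar\lambda_l\le\lambda_j$, so $h(\lambda_j)/\lambda_j\le2\bar h(\bar\lambda_l)/\bar\lambda_l$. Therefore

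$$W_j(\Phi x'',Q)\le\big(h(\lambda_j)/\lambda_j\big)^{1/2}L^N\|x''\|\le\sqrt2L^N\sum_{l>J}\bar W_l.$$

It remains to bound $W_j(\Phi x',Q)$.

*Case $J>j$.* Here $h(\lambda_j)\le2\bar h(\bar\lambda_J/\delta)\le2\bar h(\bar\lambda_J)/\delta$. Lemma 3.1 gives $|\Phi x'|_Q\le\sqrt2\nu$. Thus $W_j(\Phi x',Q)\le2\delta^{-1/2}\bar W_J$, as required.

*Case $J=j$.* Put $\hat Q=U^\top QU$ and $\hat A_p=U^\top A_pU$. Since the columns of $U$ are eigenvectors of $\bar Q$, we have $U^\top S(\bar Q,Q)U=S(U^\top\bar QU,\hat Q)$. Also $U\hat Q^{-1}U^\top\preceq Q^{-1}$. Hence each $(U^\top\bar QU,\hat Q,\hat A_p)$ is a link of size $j$. Let $t\in(0,2]^j$ be the eigenvalues associated with these links in Lemma 3.1, and set

$$w=\hat A_\ell\cdots\hat A_1U^\top x,\qquad\tilde x=QU\hat Q^{-1}w.$$

Then $U^\top\tilde x=w$ and $|\tilde x|_Q^2=|w|_{\hat Q}^2\le g_\ell(t)\nu^2\le2\nu^2$.

We next show that $\tilde x$ is close to $\Phi x'$. Any vector $\eta$ with $|\eta|_Q^2\le2\nu^2$ satisfies

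$$\|U_\perp^\top\eta\|^2\le\delta\lambda_j|\eta|_{\bar Q}^2\le4\delta\lambda_j\nu^2.$$

This applies to $\tilde x$ and, by Lemma 3.1, to $x_p=A_p\cdots A_1x'$ for $p\ge1$. Moreover, $x_0=x'$ has $U_\perp^\top x_0=0$, and

$$U^\top x_p=\hat A_pU^\top x_{p-1}+U^\top A_pU_\perp U_\perp^\top x_{p-1}.$$

It follows that $\|U^\top x_\ell-w\|\le2NL^N\sqrt{\delta\lambda_j}\,\nu$. Adding the two components along $U_\perp$ gives $\|\Phi x'-\tilde x\|\le6NL^N\sqrt{\delta\lambda_j}\,\nu$. Thus

$$\nu_j(\Phi x',Q)\le\big(g_\ell(t)^{1/2}+6NL^N\sqrt\delta\big)\nu.\tag{7}$$

To compare the weights, note that $Q^{1/2}UU^\top Q^{1/2}$ has the same nonzero eigenvalues as $\hat Q$. Its distance from $Q$ is $\|U_\perp^\top QU_\perp\|\le2\delta\lambda_j$. Weyl's inequality gives $\det\hat Q\ge(1-2\delta)^j\lambda_1\cdots\lambda_j$. Using $\lambda_j\le2\bar\lambda_j$ and $j\beta\le1$, we get

$$\frac{h(\lambda_j)}{\bar h(\bar\lambda_j)}\le\frac{(2^{n-j}\prod_lt_l)^\beta}{1-2\delta}.$$

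Hence $g_\ell(t)h(\lambda_j)\le\gamma\bar h(\bar\lambda_j)/(1-2\delta)$. For an update block this follows from Lemma A.1. For an idle block it holds because $g_1(t)=1$ and $Q=\bar Q$.

Multiply (7) by $h(\lambda_j)^{1/2}$, and use $h(\lambda_j)\le2\bar h(\bar\lambda_j)$ in the second term. Since $(1-2\delta)^{-1/2}\le1+\sqrt\delta$ and $1+6\sqrt2<10$, the claim follows. ∎

*Proof of the theorem.* Fix $k\ge1$. By Lemmas 3.1 and 3.2, each dwell interval consists of one update block followed by idle blocks. All factors before time $k$ have norm at most $L=C(1+k)^2$, where we take $C\ge1$.

Choose $\delta=(10NL^Nk)^{-2}$ and put $K=2L^N\delta^{-1/2}$, which is polynomially bounded in $k$. Let $R$ be the $n\times n$ matrix with ones above the diagonal and zeros elsewhere. Let $k'\le k$ be the last block boundary, so that $k-k'<N$. By Lemma A.2, the vector $W=(W_j)$ along the trajectory satisfies, entrywise,

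$$W(k')\le\kappa^{m(k)/2}\rho^{k'}\big((1+1/k)I+KR\big)^kW(0).$$

Since $R^n=0$, the binomial expansion of this power has at most $n$ terms. Each is polynomially bounded in $k$. Finally,

$$\|x\|^2\le\sum_j\frac{\lambda_j}{h_Q(\lambda_j)}W_j(x,Q)^2\le\lambda_1^{1-n\beta}\sum_jW_j(x,Q)^2.$$

Here $\lambda_1\le\|Q^0\|+ks$. Together with $\|\zeta(k)\|\le\rho^{k-k'}L^N\|\zeta(k')\|$, this proves (a). ∎

### A.3 Proof of Theorem 3.2

Change coordinates so that $\bar Q=I$, and write $Q=I-D$. Then $-I\preceq D\prec I$ and $S=I+D$. The link inequality gives $A=Q^{1/2}\Omega(I+D)^{1/2}$ for some $\Omega$ with $\|\Omega\|\le1$. With the contraction $\Gamma=(I-D^2)^{1/2}\Omega$, we have

$$Q^{-1/2}A^N=\Omega\,\Gamma^{N-1}(I+D)^{1/2}.$$

It suffices to show that $\mu:=\|\Gamma^{N-1}(I+D)^{1/2}\|^2\le1+n/N$. Assume $\mu>1$.

We use a barrier potential of the kind introduced by Batson, Spielman, and Srivastava (2012):

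$$\Psi(X)=\operatorname{tr}X(\mu I-X)^{-1}=\mu\operatorname{tr}(\mu I-X)^{-1}-n,\qquad0\preceq X\preceq I.$$

It is nonnegative and increasing in each eigenvalue of $X$. Put $X_p=(\Gamma^p)^\top\Gamma^p$. We claim that

$$\Psi(X_{p+1})\le\Psi(X_p)-1\qquad(0\le p<N).\tag{8}$$

Summing (8) gives $N\le\Psi(I)=n/(\mu-1)$, which is the desired bound.

To prove (8), let $X=X_p$, $R=(\mu I-X)^{-1}$ and $Y=XR$. Because $\Gamma$ is a contraction,

$$\lambda_{\max}\big(X+X^{1/2}DX^{1/2}\big)=\|\Gamma^p(I+D)^{1/2}\|^2\ge\mu.$$

Thus $X^{1/2}DX^{1/2}\not\prec R^{-1}$, so $Y^{1/2}DY^{1/2}$ has an eigenvalue at least $1$. The same holds for $YD$. In particular, some $w\ne0$ satisfies $\|YDw\|\ge\|w\|$.

The ordered eigenvalues of $X_{p+1}=\Gamma^\top X\Gamma$ are at most those of $(I-D^2)^{1/2}X(I-D^2)^{1/2}$. The latter are the eigenvalues of $X-X^{1/2}D^2X^{1/2}$. The Woodbury identity and $\mu XR^2=Y+Y^2$ now give

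$$\Psi(X)-\Psi(X_{p+1})\ge\operatorname{tr}\big[(I+DYD)^{-1}D(Y+Y^2)D\big]\ge\frac{w^\top DYDw+\|YDw\|^2}{w^\top DYDw+\|w\|^2}\ge1.$$

The middle step bounds a sum of nonnegative generalized eigenvalues from below by a Rayleigh quotient. This proves (8), and hence (5).

In a linear run, $A_k$ is constant on each dwell interval. Apply (5) to the completed intervals and Lemma 3.1 to the last one. With $m=m(k)$,

$$\|\zeta(k)\|^2\le2(\|Q^0\|+ms)(1+n/N)^m\rho^{2k}|\zeta(0)|_{Q^0}^2.\qquad∎$$

### A.4 Realizing an Update by the Projection

The projection chooses the certificate, so feasibility alone does not produce a run. The next lemma supplies the optimality condition.

For the plant $x(k+1)=u(k)$, $y(k)=x(k)$, the map $\tilde\theta\mapsto F$ is a linear bijection onto the matrices with zero lower right block. Let $\mathcal P$ be the orthogonal projection of symmetric matrices onto the pattern of $H$. It keeps the state block and the diagonal of the neuron block.

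**Lemma A.3.** Let $\bar H\succ0$ and $0\prec T\prec2I$ be diagonal, and put $H=T\bar H$. Let $\Omega$ be a contraction with zero lower right block, and put

$$F=H^{1/2}\Omega(2I-T)^{1/2}\bar H^{-1/2}.$$

Suppose that some $Y\succeq0$ satisfies $\Omega^\top\Omega Y=Y$ and

$$\mathcal P\big[T^{-1/2}\Omega Y\Omega^\top T^{-1/2}-(2I-T)^{-1/2}Y(2I-T)^{-1/2}\big]=\bar H^2(T-I).\tag{9}$$

Suppose also that $H=r\Pi\bar H\Pi^\top$, where $0<r\le1$ and $\Pi$ permutes the states and the neurons separately. Then, for every $c>0$,

$$H^i=cr^i\,\Pi^i\bar H\Pi^{-i},\qquad F(\tilde\theta^i)=\Pi^{i-1}F\Pi^{1-i}$$

is a run. Its steps are $d^i=\tilde\theta^{i+1}-\tilde\theta^i+c^2r^{2i}E^i$, where $E^i$ is periodic and independent of $c$.

*Proof.* Let $F=F(\tilde\theta)$. The upper left block in (1) is $S=(2I-T)\bar H^{-1}$, and $F=H^{1/2}\Omega S^{1/2}$. Hence $(H,\tilde\theta)\in\mathcal K(\bar H)$. Put

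$$V=\begin{bmatrix}S^{-1/2}\\-H^{-1/2}\Omega\end{bmatrix},\qquad Z=VYV^\top\succeq0.$$

Since $V^\top\mathcal L(H,\tilde\theta)V=I-\Omega^\top\Omega$, we have $\langle Z,\mathcal L(H,\tilde\theta)\rangle=0$. Every $(H',\theta')\in\mathcal K(\bar H)$ therefore satisfies

$$0\le\big\langle Z_{22}-\bar H^{-1}Z_{11}\bar H^{-1},\,H'-H\big\rangle+2\big\langle Z_{21},F(\theta'-\tilde\theta)\big\rangle.$$

Multiplying (9) by $\bar H^{-1/2}$ on both sides gives $\mathcal P[Z_{22}-\bar H^{-1}Z_{11}\bar H^{-1}]=H-\bar H$. Define $E$ by $\langle E,\theta\rangle=-2\langle Z_{21},F(\theta)\rangle$ for all $\theta$. The inequality becomes

$$\langle H-\bar H,H'-H\rangle+\langle-E,\theta'-\tilde\theta\rangle\ge0.$$

This says that $(H,\tilde\theta)$ is the point of $\mathcal K(\bar H)$ nearest to $(\bar H,\tilde\theta+E)$.

The hypotheses are preserved by conjugation with $\Pi$. They are also preserved by $(\bar H,Y)\mapsto(c\bar H,c^2Y)$, which fixes $F$ and multiplies $E$ by $c^2$. This gives every update of the run. The update with index $-1$, together with (2), gives $(H^0,\tilde\theta^0)\in\mathcal K(H^0)$. ∎

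Below, $\bar q_l$, $q_l$ and $t_l$ denote the diagonal entries of $\bar H$, $H$ and $T$. In both constructions, the state block of (9) reduces to

$$\frac{\mu_{l-1}}{t_l}-\frac{\mu_l}{2-t_l}=\bar q_l^2(t_l-1),\qquad l=1,\dots,n,\tag{10}$$

for suitable weights $\mu_l\ge0$.

### A.5 Proof of Theorem 3.1(b)

Label the two neurons $\mathsf a$ and $\mathsf c$. Neuron $\mathsf c$ computes the norm-preserving max–min map (see Anil, Lucas, and Grosse 2019). Neuron $\mathsf a$ carries no signal and serves to force the change of certificate. They exchange roles at every update.

*The certificate.* Let $(\sigma_1,\dots,\sigma_n)=(a_*,b_*,2,\dots,2)$, with $a_*,b_*$ as in Appendix A.2. The product of these numbers is $1$. We can therefore choose $\bar q_l>0$ with $\sigma_l\bar q_l=\bar q_{l-1}$, indices modulo $n$. For $r<1$, set

$$t_l=r\sigma_l,\qquad t_{\mathsf c}=1,\qquad t_{\mathsf a}=r^2.$$

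Put $\mu_n=0$ and solve (10) backwards. As $r\uparrow1$, we have $\mu_{n-1}\to2\bar q_n^2>0$. Since $n\ge4$, also $t_{n-1}\to2$, so $\mu_{n-2}\to+\infty$. Then $\mu_{n-3},\dots,\mu_0\to+\infty$ as well. Thus $\mu_0,\dots,\mu_{n-1}$ are positive for $r$ near $1$. Define

$$\bar q_{\mathsf a}^2=\frac{\mu_0}{(2-r^2)(1-r^2)},\qquad\bar q_{\mathsf c}=r\bar q_{\mathsf a}.$$

Then $H=r\Pi\bar H\Pi^\top$, where $\Pi$ maps $e_l$ to $e_{l+1}$ cyclically and swaps the neurons.

*The controller.* Define $o=\Omega p$ by

$$o_1=p_{\mathsf a},\qquad o_2=\frac{p_1+p_2}2+\frac{p_{\mathsf c}}{\sqrt2},\qquad o_3=\frac{p_1+p_2}2-\frac{p_{\mathsf c}}{\sqrt2},$$

$$o_{l+1}=p_l\quad(3\le l<n),\qquad o_{\mathsf c}=\frac{p_1-p_2}{\sqrt2},\qquad o_{\mathsf a}=0.$$

The neuron block of $\Omega$ is zero, and $\Omega^\top\Omega=I-e_ne_n^\top$. Let $Y=\sum_{l=0}^{n-1}\mu_lw_lw_l^\top$, where

$$w_0=e_{\mathsf a},\qquad w_1=e_1+e_{\mathsf c}/\sqrt2,\qquad w_2=e_2-e_{\mathsf c}/\sqrt2,\qquad w_l=e_l\quad(3\le l<n).$$

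Then $\Omega^\top\Omega Y=Y$. The images of these vectors under $\Omega$ are $e_1$, $e_2+e_{\mathsf c}/\sqrt2$, $e_3-e_{\mathsf c}/\sqrt2$ and $e_{l+1}$.

The state block of (9) is therefore diagonal and equals (10). In entry $\mathsf c$, the two terms both equal $(\mu_1+\mu_2)/2$ and cancel. Entry $\mathsf a$ holds by the choice of $\bar q_{\mathsf a}$. Lemma A.3 now gives a run with bounded steps and periodic parameters.

*The trajectory.* During the first interval, put

$$p=(2I-T)^{1/2}\bar H^{-1/2}\big(\rho\zeta(k),z(k)\big),\qquad o=H^{-1/2}\big(\zeta(k+1),v(k)\big).$$

The closed-loop equations read $o=\Omega p$. Since $z=|v|$ entrywise and $t_{\mathsf c}=1$, we have $p_{\mathsf a}=0$ and $p_{\mathsf c}=|p_1-p_2|/\sqrt2$. Thus

$$o_1=0,\qquad o_2=\max(p_1,p_2),\qquad o_3=\min(p_1,p_2).$$

Starting from $\zeta(0)=e_1$, the state moves to the positive $e_2$ axis and stays there. Since $q_2=r\bar q_1$, we obtain $\zeta(N)=\alpha e_2$ with $\alpha>0$ and

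$$\alpha^2=r\rho^{2N}(2-t_1)\big(t_2(2-t_2)\big)^{N-1}\longrightarrow\kappa_{n,N}\rho^{2N}\qquad(r\uparrow1).$$

Choose $r$ so that $\alpha>1$. Later intervals repeat this motion in shifted coordinates, so $x(jnN)=\alpha^{jn}\to\infty$. ∎

### A.6 Proof of Theorem 3.3

Choose $N'\in\{N,N+1\}$ not divisible by $n$, and take $k_i=iN'$. Write $N'=\ell n+p$ with $1\le p<n$, so that $\ell\le N/n$. Let $0<\epsilon\le1/(4\ell+3)$ and $a=1/(1-\epsilon)\le3/2$.

Set $\bar q_1=a$, $t_1=1/a$ and $t_{p+1}=a$. All other diagonal entries of $\bar H$ and $T$ equal $1$. Let $\Omega$ be the cyclic shift $e_l\mapsto e_{l+1}$ on the states, and zero on any neurons. Let $Y=\sum_{l=1}^n\mu_le_le_l^\top$ with

$$\mu_l=\frac{a(2a-1)}2\quad(l\le p),\qquad\mu_l=\frac{2-a}2\quad(l>p),\qquad\mu_0:=\mu_n.$$

Both sides of (10) equal $a-a^2$ at $l=1$, equal $a-1$ at $l=p+1$, and vanish otherwise. Lemma A.3 applies with $r=1$ and $\Pi$ the shift by $p$. It gives a periodic linear run with bounded steps.

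The state starts at $e_1$ and reaches the $e_{p+1}$ axis at time $N'$, where $q_{p+1}=\bar q_1$. At times $1,\dots,N'-1$, it visits each of the coordinates $1$ and $p+1$ exactly $\ell$ times. Each interval therefore multiplies $\|\zeta\|^2$ by $\rho^{2N'}$ times

$$(2-1/a)\big[(2-1/a)(2-a)\big]^\ell=(1+\epsilon)\Big(1-\frac{2\epsilon^2}{1-\epsilon}\Big)^\ell\ge1+\frac\epsilon2.$$

The last step uses Bernoulli's inequality and $4\ell\epsilon(1+\epsilon)\le1-\epsilon$. For $\epsilon=1/(4\ell+3)$, we have $\epsilon/2\ge n/(8N+6n)$. The state returns to the plant coordinate after every $n$ intervals, so $x$ is unbounded. ∎

### A.7 Proofs of Corollary 3.1 and Remark 3.1

*Corollary 3.1.* We have $\rho^{2N}=e^{-N/\tau}$. The ReLU bounds follow from Theorem 3.1 and the bounds on $\kappa_{n,N}$.

For linear runs, $N\ge\tau$ suffices by (3), and $N\ge\sqrt{n\tau}$ suffices by Theorem 3.2. Conversely, let $N=N^*_{\rm lin}$. Theorem 3.3 and $\ln(1+x)\ge x/(1+x)$ give

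$$n\tau\le(N+1)(8N+7n)\le30N\max(N,n),$$

which implies the lower bound. ∎

*Remark 3.1.* Take the plant $x(k+1)=\gamma u(k)$, $y(k)=\gamma x(k)$ with $x\in\mathbb R^n$, and a controller with no hidden state. The map $\tilde\theta\mapsto F$ is again a linear bijection, so Appendices A.4 and A.5 apply. The parameters of the diverging run tend to zero as $\gamma\to\infty$. Choosing $\gamma$ large and then $c$ small makes all steps as small as desired.

For $\rho=1$, the run of Appendix A.6 diverges for every $N$ and every admissible $\epsilon$. As $\epsilon\to0$, the matrix $F$ tends to $\Omega$, which commutes with $\Pi$. Hence $\tilde\theta^{i+1}-\tilde\theta^i\to0$ uniformly in $i$. Taking $c$ small again makes the steps arbitrarily small. ∎

### A.8 Proof of Theorem 4.1

By (2), the previous iterate with $M^i=M^{i-1}$ is feasible. The feasible pairs $(H,\tilde\theta)$ form a convex set. As in Lemma 3.2, steps bounded by $s$ therefore give $\|Q^i\|\le\|Q^0\|+is$.

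Put $V_i(k)=|\zeta(k)|_{Q^i}^2+J_k(M^i)$. For $k_{i-1}\le k<k_i$, inequality (6) gives

$$V_i(k+1)\le\rho^2\big[\zeta(k)^\top S(Q^{i-1},Q^i)\zeta(k)+J_k(M^i)\big].$$

By (2), the right side is at most $\rho^2V_i(k)$. The added constraint gives $J_k(M^i)\le2J_k(M^{i-1})$, so the right side is also at most $2\rho^2V_{i-1}(k)$. Use the second bound at $k=k_{i-1}$ and the first at all other times. Since $J_0=0$ and $J_k(M^i)\ge0$, we obtain (3). Exponential decay follows from the linear bound on $\|Q^i\|$. ∎
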